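\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Ep}{\mathrm{E}}
\renewcommand{\Pr}{\mathrm{P}}
\newcommand{\Fi}{\mathcal{F}^{-1}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\sZ}{\mathsf{Z}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Leb}{Leb}

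\begin{document}

\title[Confidence bands for EIV regression]{Uniform confidence bands for errors-in-variables regression with supersmooth errors or small auxiliary samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies multiplier bootstrap confidence bands for a regression function whose predictor is measured with error, when the error distribution must be estimated from an auxiliary sample of size $m$. Kato and Sasaki (2019) proved asymptotically exact coverage for ordinary smooth errors, deterministic bandwidths, and $m$ almost as large as the primary sample size $n$. We prove a theorem that contains theirs and relaxes these restrictions. With a ridge in the deconvolution kernel, coverage is exact already at $m=n$ for unknown supersmooth errors, and for errors such as the uniform whose characteristic function has zeros. For ordinary smooth errors the original band remains exact down to a threshold on $m$ that is sharp up to logarithms. In the leading example the requirement falls from $n^{8/9}$ to $n^{4/9}$. A data-driven tuning rule preserves exact coverage and gives nearly optimal width for ordinary smooth and supersmooth errors alike.
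\end{abstract}

\maketitle

\section{Introduction}

We work with the nonparametric errors-in-variables (EIV) model
\begin{equation}
Y=g(X)+\epsilon,\quad W=X+U,\quad \Ep[\epsilon\mid X,U]=0. \label{eq: model}
\end{equation}
All variables are real. The latent predictor $X$ and the measurement error $U$ are independent, with unknown densities $f_X$ and $f_U$. The data are $n$ independent copies of $(Y,W)$ and an auxiliary sample of $m$ independent draws from $f_U$, which validation data or repeated measurements can supply. The aim is a band that covers $g$ on a compact interval $I$ with probability tending to a prescribed level $1-\tau$. We call such a band \emph{exact}.

The first exact band for this problem is due to \citet{KS19}. Write $\varphi_U$ for the characteristic function of $U$ and $\beta$ for the H\"older smoothness of $f_X$ and $gf_X$. Their theorem has three restrictions. First, the error must be ordinary smooth, meaning that $|\varphi_U(t)|$ has order $|t|^{-\alpha}$. Normal errors are thus excluded. Their Remark 3.4 leaves the supersmooth case open and expects it to need $m/n\to\infty$, whereas repeated measurements give $m=n$. Second, a band of nearly optimal width needs $m$ of order at least $n^{(2\alpha+2(\beta\vee1))/(2\alpha+2\beta+1)}$, up to logarithms, although validation samples are often small. Third, the bandwidth is a deterministic sequence whose admissible range depends on the unknown $\alpha$.

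This paper addresses all three. Our main result, Theorem \ref{thm: validity}, contains Theorem 3.2 of \citet{KS19}. It and its data-driven version yield the following.
\begin{enumerate}
\item \emph{General error distributions.} After a ridge is inserted in the deconvolution kernel, the band is exact under conditions that prescribe no rate of decay for $\varphi_U$ and allow it to have zeros. Normal, Cauchy and uniform errors are covered with $m=n$, under arbitrary dependence between the two samples.
\item \emph{Small auxiliary samples.} Suppose that $f_U$ is bounded and ordinary smooth, and that $X$ is bounded or satisfies the weaker condition (\ref{eq: L2}) below. Then the unmodified band of \citet{KS19} is exact, with nearly the known-error width, as soon as
\[
m\ge n^{\theta}(\log n)^7,\qquad \theta=\frac{2(\alpha\vee\beta)}{2\alpha+2\beta+1}.
\]
For Laplace errors and $\beta=2$ the exponent drops from $8/9$ to $4/9$. For $\alpha>1$, no method can lower $\theta$ over the class of models we consider.
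\item \emph{Data-driven tuning.} Given $\beta$, one explicit rule chooses the bandwidth and the ridge. The resulting band is exact, and its width is optimal up to a logarithmic factor for ordinary smooth errors and up to $(\log\log n)^3$ for supersmooth errors. The user need not know which case holds.
\end{enumerate}

\subsection{Related Literature}

Deconvolution kernel regression and its optimal rates for a known error distribution are due to \citet{FT93}. Estimation of $\varphi_U$ from an auxiliary sample goes back to \citet{DH93} and \citet{Ne97}; see also \citet{Jo09} and \citet{CL10}. Ridges were used in deconvolution by \citet{HM07}, who allow $\varphi_U$ to have zeros, and by \citet{DHM08}, who add a constant to a nonnegative estimate of $\varphi_U$. Our ridge is a complex-valued variant of the latter. For inference, \citet{BDHM07} and \citet{EG08} study the supremum deviation of density estimators under known ordinary smooth and supersmooth errors, respectively. \citet{AKOW20} treat the distribution function of $X$, and \citet{DHJ15} treat pointwise inference on $g$.

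Besides \citet{KS19}, from whom we take the form of the band and of the multiplier process, two papers are close benchmarks. \citet{KS18} obtain bands for the density $f_X$ with an estimated supersmooth error distribution, but require $m/n\to\infty$. \citet[Theorem 4.5]{GD26} obtain bands for $g$ under normal errors with \emph{known} distribution and deterministic tuning. Their half-width, $(\log n)^{-\beta/2}\log\log n$, is smaller than ours by the factor $(\log\log n)^2$. In the present paper the error distribution is unknown and need not be normal, and the tuning is chosen from the data. We know of no earlier exact band for $g$ under an unknown supersmooth error distribution.

The rate $m^{-\beta/(2(\alpha\vee\beta))}$ behind our threshold is familiar from density deconvolution under $L^2$ loss \citep{Ne97}, where frequencies can be treated one at a time. The supremum norm requires cancellation between frequencies. The available uniform bounds on the effect of estimating $\varphi_U$ at bandwidth $h$ are $m^{-1/2}h^{-\alpha-1/2}$ \citep{DRT16} and, to first order, $m^{-1/2}h^{-\alpha}$ \citep{KS18,KS19}. We obtain $m^{-1/2}h^{-(\alpha-\beta)_+}$ up to a logarithm. This uses global smoothness; under purely local smoothness, \citet{DRT16} show that rates for distribution functions and quantiles are governed by $n\wedge m$. Finally, the route to bootstrap validity through Gaussian approximation and anti-concentration is that of \citet{CCK13,CCK14,CCK17}.

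\subsection{Notations and Organization}

We write $\|f\|_I=\sup_{x\in I}|f(x)|$, and $\|f\|_r$ for the norm of $L^r(\R)$. The Fourier transform of $f$ is $\varphi_f(t)=\int e^{itx}f(x)dx$, and $\Fi[D](x)=(2\pi)^{-1}\int e^{-itx}D(t)dt$. The latter is real when $D$ is Hermitian, that is, when $D(-t)=\overline{D(t)}$. We put $\mu=gf_X$ and $K_b=b^{-1}K(\cdot/b)$. The symbol $\lesssim$ means inequality up to a constant independent of $n$, for all large $n$, and $\sim$ means that $\lesssim$ holds in both directions.

Section \ref{sec: method} describes the band and Section \ref{sec: main} states its validity. Section \ref{sec: practical} gives the tuning rule, Section \ref{sec: lower} gives the lower bounds, and Section \ref{sec: conclusion} closes with open questions. Proofs are in the Appendix.

\section{Methodology}\label{sec: method}

Let $(Y_j,W_j)$, $j\le n$, be i.i.d.\ copies of $(Y,W)$, let $\eta_1,\dots,\eta_m$ be i.i.d.\ with density $f_U$, and let $\mD_n$ denote all the data. We describe the dependence between the samples by a nonrandom integer $N\in\{0,\dots,n\}$ such that
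\[
\{(Y_j,W_j):j>N\}\ \text{is independent of}\ (\eta_1,\dots,\eta_m).
\]
The choice $N=n$ imposes no restriction.

\subsection{Deconvolution kernel estimation}

Let $K$ be a kernel with $\varphi_K$ supported in $[-1,1]$, and let $\hat\varphi_U(t)=m^{-1}\sum_{j=1}^m e^{it\eta_j}$. For complex $z$, define
\[
F(z)=\begin{cases}
1,&|z|\le1/2,\\
(2|z|-1)\,\bar z/|z|+2-2|z|,&1/2<|z|<1,\\
1/z,&|z|\ge1.
\end{cases}
\]
This function is Lipschitz, and $F(\bar z)=\overline{F(z)}$. Put $F_\rho(z)=\rho^{-1}F(z/\rho)$ for $\rho>0$, and $F_0(z)=1/z$. Then $|F_\rho(z)|\le1/(|z|\vee\rho)$. For a bandwidth $h_n\to0$ and a ridge $\rho_n\in[0,1]$, let
\begin{equation}
\hat A_n(t)=\varphi_K(th_n)F_{\rho_n}(\hat\varphi_U(t)),\qquad \hat a_n=\Fi[\hat A_n]. \label{eq: filter}
\end{equation}
We estimate $g$ by $\hat g=\hat\mu/\hat f_X$, where
\[
\hat\mu(x)=\frac1n\sum_{j=1}^nY_j\hat a_n(x-W_j),\qquad \hat f_X(x)=\frac1n\sum_{j=1}^n\hat a_n(x-W_j).
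\]
We write $A_n$ and $a_n$ for the functions in (\ref{eq: filter}) with $\varphi_U$ in place of $\hat\varphi_U$.

\subsection{Motivation for the approach}

For normal errors and no ridge, the variance of $\hat g$ comes from a thin layer of frequencies near $1/h_n$, which is where $\hat\varphi_U$ is least reliable. With a ridge, and with $h_n$ small enough, $\hat A_n(t)$ equals $\varphi_K(th_n)/\rho_n$ on most of its support. The variance then has order $1/(nh_n\rho_n^2)$ whatever the error distribution, and the part of the kernel that produces it is not estimated. The frequencies concerned carry little signal, so retaining them is a form of undersmoothing. Section \ref{sec: lower} shows that the cost in width is small.

The gain for small $m$ has a different source. The error $1/\hat\varphi_U-1/\varphi_U$ is nonlinear in the auxiliary sample, and bounding its quadratic part in absolute value loses a power of $h_n$. But $1/z$ is holomorphic, and for large $t$ the variable $e^{it\eta_j}$ is nearly uniform on the circle. If the $\eta_j$ are revealed one at a time, the reciprocal therefore evolves almost as a martingale, much as a holomorphic function of planar Brownian motion does. Lemma \ref{lem: martingale} makes this precise.

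\subsection{Construction of confidence bands}

Let $\xi_1,\dots,\xi_n$ be standard normal variables, independent of each other and of $\mD_n$. Define
\[
\hat s_n^2(x)=\frac1n\sum_{j=1}^n\{Y_j-\hat g(x)\}^2\hat a_n^2(x-W_j),\qquad
\hat\sZ_n^\xi(x)=\frac{1}{\hat s_n(x)\sqrt n}\sum_{j=1}^n\xi_j\{Y_j-\hat g(x)\}\hat a_n(x-W_j).
\]
For $\tau\in(0,1)$, let $\hat c_n(1-\tau)$ be the $(1-\tau)$-quantile of $\|\hat\sZ_n^\xi\|_I$ given $\mD_n$. The band is
\begin{equation}
\hat\mC_{1-\tau}(x)=\left[\hat g(x)\pm\frac{\hat s_n(x)\,\hat c_n(1-\tau)}{\sqrt n\,|\hat f_X(x)|}\right],\quad x\in I. \label{eq: band}
\end{equation}
If a denominator vanishes we take the band to be $\R$; this will have probability tending to zero. For $\rho_n=0$, (\ref{eq: band}) is the band of \citet{KS19}.

\subsection{Examples}

\begin{example}[Repeated measurements]
As in \citet[Example 2.1]{KS19}, let $W^{(k)}=X+U^{(k)}$ for $k=1,2$, with the errors independent of $X$ and with $U^{(2)}$ symmetric given $U^{(1)}$. Take $W$ to be the average of the two measurements and $\eta$ to be half their difference. Here $m=N=n$.
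\end{example}

\begin{example}[Validation data]
If $(X,W)$ is recorded for $m$ units, take $\eta=W-X$. For an external study, $N=0$. If the validated units are the first $m$ units of the primary sample, $N=m$.
\end{example}

In all these designs $N\le m$.

\section{Main results}\label{sec: main}

For $\beta>0$, let $k_\beta$ be the largest integer below $\beta$. Let $\Sigma(\beta,B)$ be the set of $k_\beta$ times differentiable $f$ with $|f^{(k_\beta)}(x)-f^{(k_\beta)}(y)|\le B|x-y|^{\beta-k_\beta}$ on $\R$. The distribution of the data may change with $n$, but $I$, $K$ and the constants $\alpha,\beta,B,\delta>0$ and $\kappa\in(0,1/2]$ may not. The results therefore hold uniformly over any class of models on which the assumptions hold uniformly.

\begin{assumption}\label{as: model}
The model and the kernel satisfy the following.
\begin{enumerate}
\item[(i)] $\Ep[Y^4]\le B$, $\Ep[|U|^\kappa]\le B$, and $\Ep[1+Y^4\mid W=w]f_W(w)\le B$ for almost every $w$.
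\item[(ii)] $f_X,\mu\in\Sigma(\beta,B)$.
\item[(iii)] For $x\in I$ we have $f_X(x)\ge\delta$ and $|g(x)|\le B$, and $\Ep[\{Y-g(x)\}^2\mid W=w]f_W(w)\ge\delta$ for almost every $w\in[x-\delta,x+\delta]$.
\item[(iv)] $K$ is real, $\int(1+|x|)^{k_\beta+1}|K(x)|dx<\infty$, $\int K=1$, and $\int x^jK(x)dx=0$ for $1\le j\le k_\beta$. The function $\varphi_K$ vanishes outside $[-1,1]$.
\end{enumerate}
\end{assumption}

Condition (iv) implies that $\varphi_K$ is continuously differentiable. To state the conditions on the tuning parameters, put
\[
L_n=\log(1/h_n),\qquad \lambda_n=\rho_n\vee\min_{|t|\le1/h_n}|\varphi_U(t)|,\qquad \sigma_n=\frac{1}{\lambda_n\sqrt{nh_n}}.
\]
The number $\sigma_n$ will be the order of the standard error of $\hat g(x)$. The effect of estimating $\varphi_U$ is measured through
\[
p(t)=|\varphi_{f_X}(t)|+|\varphi_\mu(t)|,\qquad q_n(t)=\frac{p(t)\,1\{|t|\le1/h_n\}}{|\varphi_U(t)|\vee\rho_n}.
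\]
The bias caused by the ridge is
\[
b_n=\max_{f\in\{f_X,\mu\}}\big\|\Fi[\varphi_K(h_n\cdot)\{\varphi_UF_{\rho_n}(\varphi_U)-1\}\varphi_f]\big\|_I .
\]
It vanishes when $\rho_n=0$, and in general $b_n\lesssim\int_{\{|\varphi_U|<\rho_n\}}p$.

\begin{assumption}\label{as: tuning}
The error distribution and the tuning parameters satisfy the following.
\begin{enumerate}
\item[(i)] One of two cases holds.

Case (O): $\rho_n=0$, and $\varphi_U$ is continuously differentiable with
\begin{equation}
B^{-1}\le(1+|t|)^\alpha|\varphi_U(t)|\le B,\qquad |\varphi_U'(t)|\le B(1+|t|)^{-\alpha-\kappa},\qquad t\in\R. \label{eq: OS}
\end{equation}
Case (R): $\rho_n>0$, and $h_n\Leb\{|t|\le1/h_n:|\varphi_U(t)|>\rho_n/2\}\to0$.
\item[(ii)] For some $c_0>0$,
\begin{equation}
nh_n^{2+c_0}\to\infty,\qquad \Big(1+\frac Nm\Big)\sigma_n^2L_n^5\to0,\qquad \frac{L_n^5}{m\lambda_n^2}\to0. \label{eq: rates}
\end{equation}
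\item[(iii)] We have $h_n^\beta+b_n+\omega_n/\sqrt m=o(\sigma_n/\sqrt{L_n})$, where $\omega_n=\|q_n\|_1$. In Case (O) with $\|f_U\|_\infty\le B$, one may instead take $\omega_n=\sqrt{L_n}\,\|q_n\|_2$.
\end{enumerate}
\end{assumption}

Case (O) is the ordinary smooth case. Case (R) says that the ridge is active at most of the retained frequencies. It is a condition on the tuning, since $\varphi_U(t)\to0$ for every error density. Condition (ii) makes $\hat g$ and $\hat A_n$ consistent. Condition (iii) is undersmoothing, with the error from the auxiliary sample counted as part of the bias.

The first theorem is a Gaussian approximation for the studentized process
\[
\hat\sZ_n(x)=\sqrt n\,\hat f_X(x)\{\hat g(x)-g(x)\}/\hat s_n(x).
\]
Let $\phi_x(y,w)=\{y-g(x)\}a_n(x-w)$ and $s_n^2(x)=\Var(\phi_x(Y,W))$.

\begin{theorem}[Gaussian approximation]\label{thm: gauss}
Let Assumptions \ref{as: model} and \ref{as: tuning} hold. For large $n$ there is a centered Gaussian process $\sZ_n^G$ on $I$, with continuous paths and the covariance function of $x\mapsto\phi_x(Y,W)/s_n(x)$, and
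\[
\sup_{z\in\R}\big|\Pr\{\|\hat\sZ_n\|_I\le z\}-\Pr\{\|\sZ_n^G\|_I\le z\}\big|\to0.
\]
\end{theorem}

\begin{theorem}[Validity of the confidence band]\label{thm: validity}
Let Assumptions \ref{as: model} and \ref{as: tuning} hold. Then
\[
\sup_{z\in\R}\big|\Pr\{\|\hat\sZ_n^\xi\|_I\le z\mid\mD_n\}-\Pr\{\|\sZ_n^G\|_I\le z\}\big|\stackrel{\Pr}{\to}0
\]
and
\begin{equation}
\Pr\{g(x)\in\hat\mC_{1-\tau}(x)\ \forall x\in I\}\to1-\tau. \label{eq: exact}
\end{equation}
The maximal width of the band is $O_\Pr(\sigma_n\sqrt{L_n})$.
\end{theorem}

\begin{remark}[The theorem of Kato and Sasaki]
Assumption 3.1 of \citet{KS19} implies ours, with Case (O) and $N=n$. Assumption \ref{as: model}(iii) follows from their condition (vi) and the continuity shown in the proof of their Lemma A.4. They assume that $p$ is integrable, so $\omega_n\lesssim h_n^{-\alpha}$. They also assume
\[
\frac{L_n^2}{(n\wedge m)h_n^{2\alpha+2}}\to0,\qquad\frac{nh_nL_n}{m}\to0,\qquad nh_n^{2\alpha+2\beta+1}L_n\to0.
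\]
As $\lambda_n\sim h_n^\alpha$, the first of these gives (\ref{eq: rates}), and the other two give Assumption \ref{as: tuning}(iii). We do not need their conditions $\beta>1/2$, $p\in L^1$ and $\Ep[|U|]<\infty$.
\end{remark}

\begin{remark}[Supersmooth errors and zeros]\label{rem: ridge}
Consider Case (R) with $n/m$ bounded. Lemma \ref{lem: smooth} gives $\omega_n/\sqrt m\lesssim\sigma_nh_n^{\beta_1}$ for some $\beta_1>0$. Conditions (ii) and (iii) of Assumption \ref{as: tuning} then reduce to
\[
nh_n^{2+c_0}\to\infty,\qquad\sigma_n^2L_n^5\to0,\qquad h_n^\beta+b_n=o(\sigma_n/\sqrt{L_n}),
\]
in which the auxiliary sample does not appear. Section \ref{sec: practical} verifies these conditions with nearly optimal width for a large class of errors. Here are two further cases for $\beta>1$. Both use the bound $\int_{|t|>s}p\lesssim s^{(1-\beta)/2}$ from Lemma \ref{lem: smooth}.

(a) Let $\varphi_U$ have no zeros and let $-\log|\varphi_U(t)|\sim|t|^\gamma$ as $|t|\to\infty$, with no condition on its derivative. Take $h_n=(\log n)^{-2/\gamma}$ and $\rho_n=(nh_n)^{-1/2}(\log n)^c$ with $0<c<(\beta-1)/(2\gamma)$. Then $|t|\lesssim(\log n)^{1/\gamma}$ on $\{|\varphi_U|>\rho_n/2\}$, and $|t|\gtrsim(\log n)^{1/\gamma}$ on $\{|\varphi_U|<\rho_n\}$. So $b_n\lesssim(\log n)^{-(\beta-1)/(2\gamma)}$ and $\sigma_n=(\log n)^{-c}$, and all conditions hold.

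(b) Let $U$ be uniform on $[-1,1]$, so that $\varphi_U(t)=(\sin t)/t$. Then $|t|\le2/\rho_n$ on $\{|\varphi_U|>\rho_n/2\}$, and $b_n\lesssim\rho_ns^2+s^{(1-\beta)/2}$ for every $s\ge1$. The choice $s=\rho_n^{-1/3}$ gives $b_n\lesssim\rho_n^{2c}$ with $c=\{(\beta-1)\wedge2\}/12$. With $\rho_n=n^{-1/(4+2c)}$ and $h_n=\rho_n^2$ we get $\sigma_n=\rho_n^c$. The band is exact and shrinks at a polynomial rate.
\end{remark}

We now turn to small auxiliary samples. Let $\mP(\alpha,\beta)$ be the class of models that satisfy Assumption \ref{as: model}(i)--(iii), (\ref{eq: OS}), $\|f_U\|_\infty\le B$, and
\begin{equation}
\int_{|t|>s}p^2(t)dt\le Bs^{-2\beta},\qquad s\ge1. \label{eq: L2}
\end{equation}
Condition (\ref{eq: L2}) asks for smoothness of order $\beta$ in $L^2$ as well. For bounded $X$ it follows from the H\"older condition, after enlarging $B$ (Lemma \ref{lem: smooth}). Put
\[
r_{n,m}=n^{-\beta/(2\alpha+2\beta+1)}+m^{-\beta/(2(\alpha\vee\beta))}.
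\]
The two terms are equal when $m=n^\theta$.

\begin{corollary}[Small auxiliary samples]\label{cor: small}
Let $\rho_n=0$ and $N\le m$, and let $K$ satisfy Assumption \ref{as: model}(iv). The following hold uniformly over $\mP(\alpha,\beta)$.
\begin{enumerate}
\item[(i)] The conclusions of Theorem \ref{thm: validity} hold if
\[
\frac{L_n^5}{nh_n^{2\alpha+1}}\to0,\qquad nh_n^{2\alpha+2\beta+1}L_n\to0,\qquad\frac{L_n^5}{mh_n^{2(\alpha\vee\beta)}}\to0.
\]
In particular, if $m\ge n^\theta(\log n)^7$ and $h_n=(n\log^2n)^{-1/(2\alpha+2\beta+1)}$, the band is exact and has width $O_\Pr\{n^{-\beta/(2\alpha+2\beta+1)}(\log n)^{3/2}\}$.
\item[(ii)] For arbitrary $m\to\infty$, apply this choice of bandwidth to the first $n'=n\wedge\lfloor(m/\log^7m)^{1/\theta}\rfloor$ primary observations. The band is exact and has width $O_\Pr\{r_{n,m}\log^5(n\wedge m)\}$.
\end{enumerate}
\end{corollary}

\section{Practical considerations}\label{sec: practical}

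Suitable values of $h_n$ and $\rho_n$ depend on the error distribution. We now choose them from the auxiliary sample. For $S\ge1$, let
\[
\ell(S)=1+\tfrac18\log S,\qquad\varrho_n(S)=n^{-1/2}S^{\beta+1/2}\ell(S)^{-2}.
\]
The constant $1/8$ ensures that $S^{-1/4}\varrho_n(S)$ is increasing. Define
\begin{equation}
\hat S=\inf\Big\{S\ge1:\min_{0\le t\le S}|\hat\varphi_U(t)|\le\varrho_n(S)\Big\},\qquad\hat\rho=\varrho_n(\hat S),\qquad\hat h=\frac{1}{\hat S\,\ell(\hat S)}. \label{eq: rule}
\end{equation}
Let $S_n$ be defined like $\hat S$, with $\varphi_U$ in place of $\hat\varphi_U$. The rule takes $\beta$ as an input. Some such input is unavoidable for uniformly valid inference, even without measurement error \citep[cf.][]{Lo97}.

\begin{assumption}\label{as: error}
The error distribution does not depend on $n$. The function $\varphi_U$ has no zeros and is continuously differentiable on $[1,\infty)$. For some $C_0,\kappa_0>0$,
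\[
\int_{st}^\infty|\varphi_U'(u)|du\le C_0s^{-\kappa_0}|\varphi_U(t)|\qquad\text{for all }s,t\ge1.
\]
\end{assumption}

This assumption puts no upper limit on the speed of decay. It holds for every error distribution allowed by \citet{KS19}. It holds whenever $\varphi_U>0$ and $-t\varphi_U'(t)/\varphi_U(t)\ge\kappa_0$ for $t\ge1$, and hence for the centered normal, Cauchy, symmetric stable, logistic and Student distributions. By the product rule it is preserved under convolution.

\begin{theorem}[Data-driven band]\label{thm: data}
Let Assumptions \ref{as: model} and \ref{as: error} hold, let $n/m$ be bounded, and let $N$ be arbitrary. Suppose that $\beta\ge1/2$ or that $\varphi_U(t)=O(|t|^{-1/2})$. Then the band (\ref{eq: band}) computed with $(\hat h,\hat\rho)$ satisfies (\ref{eq: exact}), and its maximal width is
\[
O_\Pr\{S_n^{-\beta}(\log S_n)^3\}.
\]
\end{theorem}

Solving for $S_n$ shows that the width is
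\[
\begin{cases}
O_\Pr\{n^{-\beta/(2\alpha+2\beta+1)}(\log n)^3\}&\text{if }|\varphi_U(t)|\sim|t|^{-\alpha},\\
O_\Pr\{(\log n)^{-\beta/\gamma}(\log\log n)^3\}&\text{if }-\log|\varphi_U(t)|\sim|t|^\gamma.
\end{cases}
\]

\begin{remark}
If $m/n\to0$, Theorem \ref{thm: data} can be applied to the first $m$ primary observations. For supersmooth errors this leaves the order of the width unchanged whenever $m\ge n^c$ for some $c>0$.
\end{remark}

\section{Lower bounds}\label{sec: lower}

Let $\tau<1/2$ and let the two samples be independent. We say that \emph{width $r_n$ is unavoidable} over a class $\mP$ if the following holds for some $c>0$. Every sequence of bands $\mC_n$ with $\liminf_n\inf_\mP\Pr\{g(x)\in\mC_n(x)\ \forall x\in I\}\ge1-\tau$ satisfies
\[
\liminf_{n\to\infty}\ \sup_\mP\ \Pr\{\text{the maximal width of $\mC_n$ is at least }cr_n\}\ge1/2-\tau.
\]

\begin{theorem}\label{thm: lower}
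Let $B$ be sufficiently large and $\delta$ sufficiently small.
\begin{enumerate}
\item[(i)] If $\alpha>1$ and $m\to\infty$, then width $r_{n,m}$ is unavoidable over $\mP(\alpha,\beta)$.
\item[(ii)] Fix an error distribution that satisfies Assumption \ref{as: error}, $\Ep[|U|^\kappa]<\infty$, and $|\varphi_U'(t)|\le C|\varphi_U(t/2)|$ for $t\ge2$ and some $C$. Then width $S_n^{-\beta}$ is unavoidable over the models with this error distribution that satisfy Assumption \ref{as: model}(i)--(iii).
\end{enumerate}
\end{theorem}

Part (i) shows that the exponent $\theta$ is sharp, and that Corollary \ref{cor: small}(ii) is optimal up to logarithms for all relative sizes of $m$ and $n$. When $\beta\ge\alpha$, the error distributions in the proof also satisfy the stronger bound $|\varphi_U'(t)|\lesssim|t|^{-\alpha-1}$ of \citet{KS19}. When $\beta<\alpha$, the proof uses the additional room in (\ref{eq: OS}), and we claim sharpness only for $\mP(\alpha,\beta)$.

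Part (ii) applies to all the examples listed after Assumption \ref{as: error}. For each of them, knowing the error distribution could improve on Theorem \ref{thm: data} by at most the factor $(\log S_n)^3$.

\section{Conclusion}\label{sec: conclusion}

We have shown that the multiplier bootstrap gives exact uniform bands in EIV regression for unknown supersmooth errors, for much smaller auxiliary samples than previously allowed, and with tuning parameters that adapt to the error distribution.

Some questions remain. We have not optimized the logarithmic factors or examined finite-sample performance, which will depend on the constants in (\ref{eq: rule}). Our results for supersmooth errors rely on the ridge, and they do not decide whether the band without a ridge is valid at $m=n$.

\appendix

\section{Proofs}

\subsection{Technical tools}

For a vector $z$, let $|z|_\infty$ be its largest coordinate in absolute value.

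\begin{lemma}\label{lem: CCK}
Let $V_1,\dots,V_n$ be i.i.d.\ centered vectors in $\R^r$ whose coordinates have variance one, with $r\ge3$ and $n\ge4$. Let $Z$ be centered Gaussian with the same covariance matrix. There is a universal constant $C$ for which the following hold.
\begin{enumerate}
\item[(i)] If $M\ge1$, $\max_l\Ep[|V_{1l}|^{2+k}]\le M^k$ for $k=1,2$, and $\Ep[|V_1|_\infty^4]\le2M^4$, then the Kolmogorov distance between $|n^{-1/2}\sum_jV_j|_\infty$ and $|Z|_\infty$ is at most
\[
C\{M^2\log^7(rn)/n\}^{1/6}+C\{M^2\log^3(rn)/\sqrt n\}^{1/3}.
\]
\item[(ii)] $\sup_z\Pr\{||Z|_\infty-z|\le u\}\le Cu\sqrt{\log r}$ for all $u>0$.
\item[(iii)] If $Z'$ is centered Gaussian and its covariance matrix differs from that of $Z$ by at most $\Delta$ in each entry, then the Kolmogorov distance between $|Z'|_\infty$ and $|Z|_\infty$ is at most $C\Delta^{1/3}\{1\vee\log(2r/\Delta)\}^{2/3}$.
\end{enumerate}
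\end{lemma}

\begin{proof}
These are Proposition 2.1 of \citet{CCK17}, Corollary 2.1 of \citet{CCK14}, and Lemma 3.1 of \citet{CCK13} applied to $(Z,-Z)$ and $(Z',-Z')$.
\end{proof}

\begin{lemma}\label{lem: dudley}
Let $T\ge e$ and $\beta_0\in(0,1]$. Let $V$ be a separable centered process on $I$ such that $V(x)$ is sub-Gaussian with parameter $M$, and $V(x)-V(x')$ is sub-Gaussian with parameter $M\min\{1,T|x-x'|^{\beta_0}\}$. Then $V$ has continuous paths almost surely, and, with $C$ depending only on $I$ and $\beta_0$,
\[
\Ep[\|V\|_I]\le CM\sqrt{\log T},\qquad\Ep\Big[\sup_{|x-x'|\le T^{-2/\beta_0}}|V(x)-V(x')|\Big]\le CMT^{-1}\sqrt{\log T}.
\]
\end{lemma}

\begin{proof}
Apply Dudley's bound \citep[Corollary 2.2.8]{VW96}. For $u\le1$, the covering number at radius $Mu$ is at most $C(T/u)^{1/\beta_0}$.
\end{proof}

We also use the inequality of \citet{Fr75}. If real martingale differences $D_j$ are bounded by $b$ and their conditional variances sum to at most $V$, then
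\begin{equation}
\Pr\Big\{\Big|\sum_jD_j\Big|\ge z\Big\}\le2\exp\{-z^2/(2V+2bz)\}. \label{eq: freedman}
\end{equation}

\subsection{Proofs of Theorems \ref{thm: gauss} and \ref{thm: validity}}

Assumption \ref{as: model} is in force throughout. We write $\varphi=\varphi_U$ and $\hat\varphi=\hat\varphi_U$, drop most subscripts $n$, and put
\[
T=1/h,\qquad v=\sqrt n\,\sigma=\sqrt T/\lambda,\qquad e_n=\lambda^{-1}\sqrt{L/m}.
\]
Under (\ref{eq: rates}), which is assumed from Lemma \ref{lem: band} onward,
\begin{equation}
e_n+\sigma\sqrt{L(1+N/m)}+T/\sqrt n=o(L^{-2}). \label{eq: small}
\end{equation}
Let $P$ be the distribution of $(Y,W)$ and $P_n$ the empirical distribution. When $P$ acts on a random function, that function is held fixed. For $J\subset\{1,\dots,n\}$, write
\[
\G_Jf=n^{-1/2}\sum_{j\in J}\{f(Y_j,W_j)-Pf\},\qquad\G_n=\G_{\{1,\dots,n\}},\qquad\G^\xi f=n^{-1/2}\sum_{j=1}^n\xi_jf(Y_j,W_j).
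\]

\begin{lemma}\label{lem: smooth}
Let $f\in\{f_X,\mu\}$, $\beta_0=\beta/(\beta+2)$ and $\beta_1=(\beta/2)\wedge(1/4)$.
\begin{enumerate}
\item[(i)] $\|f-f*K_b\|_\infty\lesssim b^\beta$ and $\|f-f*K_b\|_1\lesssim1$ for all $b>0$.
\item[(ii)] For $s\ge1$, $\int_{-s}^sp\lesssim s^{1/2-\beta_1}$. If $\beta>1$, then $\int_{|t|>s}p\lesssim s^{(1-\beta)/2}$. If $|X|\le B$, then $\int_{|t|>s}p^2\lesssim s^{-2\beta}$.
\item[(iii)] $|g(x)-g(x')|\lesssim|x-x'|^{\beta_0}$ for $x,x'\in I$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from Taylor's formula and $\|f\|_1\lesssim1$.

For (ii), let $r=f-f*K_{1/s}$. Since $\varphi_r=\varphi_f$ outside $[-s,s]$,
\[
\int_{|t|>s}|\varphi_f|^2\le2\pi\|r\|_\infty\|r\|_1\lesssim s^{-\beta}.
\]
Hence $\int_{s<|t|\le2s}p\lesssim s^{(1-\beta)/2}$. As $p\lesssim1$, summing over dyadic blocks gives the first two claims. If $|X|\le B$, splitting the integral at $|x|=B+1$ gives $\|r\|_1\lesssim s^{-\beta}+\int_{|u|>s}|K|\lesssim s^{-\beta}$, and the third claim follows.

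For (iii), Fourier inversion gives $\|(f*K_b)'\|_\infty\lesssim b^{-2}$. So $|f(x)-f(x')|\lesssim b^\beta+b^{-2}|x-x'|$. Take $b=|x-x'|^{1/(\beta+2)}$, and use $f_X\ge\delta$ and $|g|\le B$ on $I$.
\end{proof}

\begin{lemma}\label{lem: ecf}
$\Ep[\|\hat\varphi-\varphi\|_{[-2T,2T]}]\lesssim\sqrt{L/m}$.
\end{lemma}

\begin{proof}
We have $|e^{itu}-e^{isu}|\le2|t-s|^{\kappa/2}|u|^{\kappa/2}$ and $\Ep[|U|^\kappa]\le B$. By Theorem 2.7.11 of \citet{VW96}, the classes $\{\cos(t\cdot):|t|\le2T\}$ and $\{\sin(t\cdot):|t|\le2T\}$ have $L^2$ bracketing numbers $\lesssim Tz^{-2/\kappa}$ at radius $z\le1$. Their envelope is $1$, so the bracketing maximal inequality (Theorem 2.14.2 there) gives the claim.
\end{proof}

Let $\mH$ be the set of functions $d=\Fi[D]$ with $D$ bounded, Hermitian, and zero outside $[-4T,4T]$. By Plancherel's theorem, each $d\in\mH$ satisfies
\begin{equation}
\|d\|_\infty\le2\sqrt T\|d\|_2,\qquad\|d'\|_2\le4T\|d\|_2,\qquad\|d(\cdot+u)-d\|_2\le4T|u|\,\|d\|_2. \label{eq: bernstein}
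\end{equation}
Write $d_{x,k}(y,w)=y^kd(x-w)$. The first two bounds of the next lemma hold for all $d\in\mH$ simultaneously, so they apply to kernels that depend on the data in any way.

\begin{lemma}\label{lem: band}
Let $J\subset\{1,\dots,n\}$ be nonrandom. There are random variables $\Gamma_J$ and $\Lambda$, with $\Ep[\Gamma_J^2]\lesssim T|J|/n$ and $\Ep[\Lambda]\lesssim1$, for which the following hold.
\begin{enumerate}
\item[(i)] $|\G_Jd_{x,k}|\le\Gamma_J\|d\|_2$ for all $d\in\mH$, $x\in\R$ and $k=0,1,2$.
\item[(ii)] $P_n(d_{x,0}^2+d_{x,1}^2)\le\Lambda\|d\|_2^2$ for all $d\in\mH$ and $x\in\R$.
\item[(iii)] Let $k\in\{0,1\}$. For nonrandom $d\in\mH$, $\Ep[\sup_{x\in I}|\G_Jd_{x,k}|]\lesssim\sqrt L\|d\|_2$. For $d\in\mH$ depending on $\mD_n$, $\Ep[\sup_{x\in I}|\G^\xi d_{x,k}|\mid\mD_n]\lesssim\sqrt{\Lambda L}\|d\|_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i). We have $\G_Jd_{x,k}=(2\pi)^{-1}\int e^{-itx}D(t)\G_J(y^ke^{itw})dt$. By the Cauchy--Schwarz inequality we may take
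\[
\Gamma_J^2=\sum_{k=0}^2\int_{-4T}^{4T}|\G_J(y^ke^{itw})|^2dt.
\]
Each integrand has mean at most $\Ep[Y^{2k}]|J|/n$.

(ii). We follow the proof of the large sieve inequality by \citet{Ga67}. Partition $\R$ into intervals $I_l$ of length $h$. Then
\[
\sum_l\sup_{w\in I_l}d^2(x-w)\le T\|d\|_2^2+2\|dd'\|_1\le9T\|d\|_2^2.
\]
So we may take $\Lambda=9T\sup_lP_nf_l$, where $f_l(y,w)=(1+y^2)1\{w\in I_l\}$. Now $Pf_l\lesssim h$, and
\[
\Ep\Big[\sup_l|(P_n-P)f_l|\Big]\le\Big(n^{-1}\sum_lPf_l^2\Big)^{1/2}\lesssim n^{-1/2}\lesssim h.
\]

(iii). Given $\mD_n$, part (ii) and (\ref{eq: bernstein}) show that $x\mapsto\G^\xi d_{x,k}$ satisfies Lemma \ref{lem: dudley} with exponent one and $M=4\sqrt\Lambda\|d\|_2$. The same is true of the Rademacher sum over $J$. The bound for $\G_J$ follows by symmetrization.
\end{proof}

For $d=\Fi[D]\in\mH$, the model (\ref{eq: model}) gives $Pd_{x,0}=\Fi[D\varphi\varphi_{f_X}](x)$ and $Pd_{x,1}=\Fi[D\varphi\varphi_\mu](x)$. We therefore measure the bias of $D$ by
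\[
\mB(D)=\max_{f\in\{f_X,\mu\}}\|\Fi[D\varphi\varphi_f]-f\|_I.
\]
Since $\mu=gf_X$,
\begin{equation}
\sup_{x\in I}|Pd_{x,1}-g(x)Pd_{x,0}|\le(1+B)\mB(D). \label{eq: bias}
\end{equation}
The next proposition isolates what the bootstrap needs from the kernel. It will also be used for Theorem \ref{thm: data}.

\begin{proposition}\label{prop: core}
Let $h\to0$ and $\lambda\in(0,1]$ be nonrandom and satisfy (\ref{eq: rates}), with $\sigma=1/(\lambda\sqrt{nh})$. Let $A$ be nonrandom and let $\hat A$ depend only on the auxiliary sample. Suppose that both are Hermitian and, with probability tending to one, vanish outside $[-2T,2T]$. Put $a=\Fi[A]$ and $\hat a=\Fi[\hat A]$, and assume that
\begin{enumerate}
\item[(a)] $\|A\|_\infty\lesssim1/\lambda$ and $\int_{-\delta}^\delta a^2\gtrsim v^2$;
\item[(b)] $\|\hat A-A\|_\infty=O_\Pr(e_n/\lambda)$;
\item[(c)] $\mB(A)+\mB(\hat A)=o_\Pr(\sigma/\sqrt L)$.
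\end{enumerate}
Then the conclusions of Theorems \ref{thm: gauss} and \ref{thm: validity} hold for the band built from $\hat a$.
\end{proposition}

\begin{proof}
By replacing $\hat A$ with $A$ on an event of vanishing probability determined by the auxiliary sample, we may assume that $\hat A$ is always bounded and supported in $[-2T,2T]$. Conditions (a) and (b) give $\|a\|_2\lesssim v$ and $\|\hat a-a\|_2=O_\Pr(e_nv)$. Besides $\phi_x$, we use
\[
\tilde\phi_x(y,w)=\{y-g(x)\}\hat a(x-w),\qquad\hat\phi_x(y,w)=\{y-\hat g(x)\}\hat a(x-w).
\]
All bounds below are uniform in $x,x'\in I$. Assumption \ref{as: model}(i) and (iii) give $\delta\int_{-\delta}^\delta a^2\le P\phi_x^2\lesssim v^2$. Also $P\phi_x=o(1)$ by (\ref{eq: bias}), while $v^2\ge T$. Hence $s(x)\sim v$.

\textbf{Step 1} (Linearization). Split the sample into $J_1=\{j\le N\}$ and $J_2=\{j>N\}$. Apply Lemma \ref{lem: band}(i) to $J_1$. Apply Lemma \ref{lem: band}(iii) to $J_2$, conditionally on the auxiliary sample. For $k=0,1$ this gives
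\[
\G_n(\hat a-a)_{x,k}=O_\Pr\{e_nv(\sqrt{TN/n}+\sqrt L)\}=o_\Pr(v/\sqrt L),
\]
where we used $e_n\sqrt{TN/n}=\sigma\sqrt{LN/m}$ and (\ref{eq: small}). Lemma \ref{lem: band}(iii) also gives $\G_na_{x,k}=O_\Pr(v\sqrt L)$. Together with (c), these bounds show that $\|\hat f_X-f_X\|_I$ and $\|\hat\mu-\mu\|_I$ are $O_\Pr(\sigma\sqrt L)$. So $\inf_I\hat f_X\ge\delta/2$ with probability tending to one, and
\begin{equation}
\|\hat g-g\|_I=O_\Pr(\sigma\sqrt L)=o_\Pr(L^{-2}). \label{eq: g}
\end{equation}
Moreover, by (\ref{eq: bias}) and (c),
\begin{equation}
\sqrt n\,\hat f_X(x)\{\hat g(x)-g(x)\}=\G_n\tilde\phi_x+\sqrt nP\tilde\phi_x=\G_n\phi_x+o_\Pr(v/\sqrt L). \label{eq: linear}
\end{equation}

\textbf{Step 2} (Covariances). We have $\phi_x\phi_{x'}=\{y-g(x)\}\{y-g(x')\}d(x-w)$, where $d=a(\cdot)a(\cdot+x'-x)$. This $d$ lies in $\mH$, and $\|d\|_2\lesssim\sqrt Tv^2$ by (\ref{eq: bernstein}). Lemma \ref{lem: band}(i) gives
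\[
(P_n-P)\phi_x\phi_{x'}=O_\Pr(v^2T/\sqrt n)=o_\Pr(v^2L^{-2}).
\]
By Lemma \ref{lem: band}(ii), (\ref{eq: small}) and (\ref{eq: g}), both $\tilde\phi_x-\phi_x$ and $\hat\phi_x-\tilde\phi_x$ have $L^2(P_n)$ norm $o_\Pr(vL^{-2})$. Also $(P\phi_x)^2=o(v^2L^{-2})$. The Cauchy--Schwarz inequality now yields
\begin{equation}
\frac{P_n\tilde\phi_x\tilde\phi_{x'}-\Cov(\phi_x,\phi_{x'})}{s(x)s(x')}=o_\Pr(L^{-2}),\qquad\frac{\hat s(x)}{s(x)}=1+o_\Pr(L^{-2}). \label{eq: cov}
\end{equation}

\textbf{Step 3} (Discretization). Let $\sZ^*(x)=\G_n\phi_x/s(x)$ and $\sZ^\xi(x)=\G^\xi\tilde\phi_x/s(x)$. Both have supremum $O_\Pr(\sqrt L)$ by Lemma \ref{lem: band}(iii). The same lemma and (\ref{eq: g}) give
\[
\G^\xi(\hat\phi_x-\tilde\phi_x)=\{g(x)-\hat g(x)\}\G^\xi\hat a_{x,0}=o_\Pr(v/\sqrt L).
\]
By (\ref{eq: linear}) and (\ref{eq: cov}), it follows that $\|\hat\sZ_n-\sZ^*\|_I$ and $\|\hat\sZ_n^\xi-\sZ^\xi\|_I$ are $o_\Pr(L^{-1/2})$.

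Next, (\ref{eq: bernstein}) and Lemma \ref{lem: smooth}(iii) give
\[
|s(x)-s(x')|\le\|\phi_x-\phi_{x'}\|_{L^2(P)}\lesssim vT|x-x'|^{\beta_0}.
\]
So the increments of $x\mapsto\phi_x/s(x)$ have $L^2(P)$ norm $\lesssim\min\{1,T|x-x'|^{\beta_0}\}$. By Lemma \ref{lem: band}(ii), the same bound holds in $L^2(P_n)$ with the extra factor $\sqrt\Lambda$. For $\tilde\phi_x/s(x)$ it holds in $L^2(P_n)$ with the factor $\sqrt\Lambda\|\hat a\|_2/v=O_\Pr(1)$. Lemma \ref{lem: dudley} therefore applies to a separable version of $\sZ_n^G$, which is thus continuous. It also applies to $\sZ^\xi$ given $\mD_n$, and to $\sZ^*$ after symmetrization. Let $I_n\subset I$ be a $T^{-2/\beta_0}$-net with $\log|I_n|\lesssim L$, with points repeated if necessary so that $|I_n|\ge3$. We obtain
\begin{equation}
\|\hat\sZ_n\|_I-\|\sZ^*\|_{I_n},\quad\|\hat\sZ_n^\xi\|_I-\|\sZ^\xi\|_{I_n},\quad\|\sZ_n^G\|_I-\|\sZ_n^G\|_{I_n}\quad\text{are all }o_\Pr(L^{-1/2}). \label{eq: net}
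\end{equation}

\textbf{Step 4} (Conclusion). Let $H_n$ be the distribution function of $\|\sZ_n^G\|_{I_n}$. Assumption \ref{as: model}(i) and $\|a\|_\infty\lesssim\sqrt Tv$ give
\[
P|\phi_x/s(x)|^{2+k}\lesssim T^{k/2}\quad(k=1,2),\qquad P\sup_{x\in I}|\phi_x/s(x)|^4\lesssim T^2.
\]
The same bounds hold after centering, so Lemma \ref{lem: CCK}(i) applies with $M\sim\sqrt T$. Since $T\lesssim n^{1/(2+c_0)}$, the distribution function of $\|\sZ^*\|_{I_n}$ is $H_n+o(1)$ uniformly. By Lemma \ref{lem: CCK}(iii) and (\ref{eq: cov}), the conditional distribution function of $\|\sZ^\xi\|_{I_n}$ is $H_n+o_\Pr(1)$ uniformly.

Choose $u_n=o(L^{-1/2})$ that bounds the three differences in (\ref{eq: net}) with probability tending to one. By Markov's inequality, the corresponding conditional probability given $\mD_n$ tends to one in probability. By Lemma \ref{lem: CCK}(ii), a shift of $u_n$ changes $H_n$ by $o(1)$. This proves both distributional approximations.

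The band covers $g$ exactly when $\|\hat\sZ_n\|_I\le\hat c_n(1-\tau)$. For each small fixed $u>0$, with probability tending to one,
\[
H_n^{-1}(1-\tau-u)\le\hat c_n(1-\tau)\le H_n^{-1}(1-\tau+u).
\]
Since $H_n$ is continuous, the coverage probability is within $u+o(1)$ of $1-\tau$. This proves (\ref{eq: exact}). Finally, $\Ep[\|\sZ_n^G\|_I]\lesssim\sqrt L$ gives $\hat c_n(1-\tau)=O_\Pr(\sqrt L)$, so the width is $O_\Pr(v\sqrt{L/n})=O_\Pr(\sigma\sqrt L)$.
\end{proof}

We next bound the effect of the auxiliary sample on the bias. We use the inequality
\begin{equation}
|F_\rho(z')-F_\rho(z)|\lesssim\frac{|z'-z|}{(|z|\vee\rho)^2}\qquad\text{if }|z'-z|\le\frac{|z|\vee\rho}{2}. \label{eq: lip}
\end{equation}
For $|z|\ge2\rho$ it holds because both values are reciprocals. For $|z|<2\rho$ it holds because $F$ is Lipschitz.

\begin{lemma}\label{lem: martingale}
In Case (O) with $\|f_U\|_\infty\le B$, for $f\in\{f_X,\mu\}$,
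\[
\|\Fi[(\hat A-A)\varphi\varphi_f]\|_I=O_\Pr(\|q\|_2\sqrt{L/m}).
\]
\end{lemma}

\begin{proof}
A bounded density has a square integrable characteristic function, so $\alpha>1/2$. As $\lambda\sim T^{-\alpha}$, (\ref{eq: rates}) gives $TL\le m$ and $m\lambda\ge m\lambda^2\ge8$ for large $n$. We also note that $\|q\|_1\le\sqrt{2T}\|q\|_2$. All integrals in $t$ below are over $[-T,T]$.

Put $\zeta_j(t)=e^{it\eta_j}-\varphi(t)$ and $\Phi_j=\varphi+m^{-1}\sum_{l\le j}\zeta_l$, so that $\Phi_0=\varphi$ and $\Phi_m=\hat\varphi$. Let $E_j$ be the event that $\|\Phi_j-\varphi\|_{[-T,T]}\le\lambda/2$. These norms form a submartingale. By Doob's inequality and Lemma \ref{lem: ecf}, the event $E=\bigcap_{j\le m}E_j$ has probability $1-O(e_n)$.

Fix $x$, and define the real random variables
\[
\Delta_j=1_{E_{j-1}}\,\Fi\big[\varphi_K(h\cdot)\varphi\varphi_f(1/\Phi_j-1/\Phi_{j-1})\big](x).
\]
On $E$ their sum is $R(x):=\Fi[(\hat A-A)\varphi\varphi_f](x)$. On $E_{j-1}$ we have $|\Phi_{j-1}|\ge|\varphi|/2$, and so $|\zeta_j/(m\Phi_{j-1})|\le4/(m|\varphi|)\le1/2$. Expanding $1/\Phi_j$ in a geometric series gives
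\[
\Delta_j=\sum_{r\ge1}\int c_{j,r}(t)\zeta_j^r(t)dt,\qquad c_{j,r}(t)=1_{E_{j-1}}\frac{e^{-itx}\varphi_K(th)\varphi(t)\varphi_f(t)}{2\pi(-m)^r\,\Phi_{j-1}^{r+1}(t)}.
\]
The coefficients depend only on $\eta_1,\dots,\eta_{j-1}$. They satisfy $2^r|c_{j,r}|\lesssim p\{4/(m|\varphi|)\}^r$ uniformly in $r$. Hence
\begin{equation}
|c_{j,1}|\lesssim\frac qm,\qquad\sum_{r\ge2}2^r|c_{j,r}|\lesssim\frac{q}{m^2|\varphi|}. \label{eq: coef}
\end{equation}
In particular, $|\Delta_j|\lesssim\|q\|_1/m\lesssim\sqrt T\|q\|_2/m$.

Let $\Ep_{j-1}$ denote expectation given $\eta_1,\dots,\eta_{j-1}$. The term with $r=1$ is the centered version of $\int c_{j,1}(t)e^{it\eta_j}dt$. By Plancherel's theorem, its conditional second moment is at most $2\pi\|f_U\|_\infty\|c_{j,1}\|_2^2$. Bounding the other terms by (\ref{eq: coef}), we get
\[
\Ep_{j-1}[\Delta_j^2]\lesssim\frac{\|q\|_2^2}{m^2}+\frac{\|q\|_1^2}{m^4\lambda^2}\lesssim\frac{\|q\|_2^2}{m^2}.
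\]

For the conditional mean, we have $\Ep[\zeta_j]=0$ and
\[
\Ep[\zeta_j^r(t)]=\sum_{l=0}^r\binom rl\varphi(lt)\{-\varphi(t)\}^{r-l}.
\]
Each term with $l<r$ contains a factor $\varphi(t)$, and $|\varphi(rt)|\le B^2|\varphi(t)|$ by (\ref{eq: OS}). Therefore $|\Ep[\zeta_j^r]|\le2^rB^2|\varphi|$. This cancels the factor $1/|\varphi|$ in (\ref{eq: coef}) and gives
\[
\sum_{j=1}^m|\Ep_{j-1}[\Delta_j]|\lesssim\frac{\|q\|_1}{m}\lesssim\frac{\|q\|_2}{\sqrt m}.
\]

Apply (\ref{eq: freedman}) to $\Delta_j-\Ep_{j-1}[\Delta_j]$, with $V\lesssim\|q\|_2^2/m$ and $b\lesssim\sqrt T\|q\|_2/m$. Since $TL\le m$, there is a constant $C$, independent of $x$, such that
\[
\Pr\big(E\cap\{|R(x)|>C\|q\|_2\sqrt{L/m}\}\big)\le2T^{-3}.
\]
A union bound controls $R$ on a $T^{-2}$-net of $I$ with $O(T^2)$ points. Finally, on $E$, (\ref{eq: lip}) gives
\[
\|R'\|_\infty\lesssim T\|q\|_1\|\hat\varphi-\varphi\|_{[-T,T]}=O_\Pr(T^{3/2}\|q\|_2\sqrt{L/m}),
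\]
which extends the bound from the net to $I$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm: gauss} and \ref{thm: validity}]
We verify the three conditions of Proposition \ref{prop: core}.

\textbf{Step 1} (Condition (a)). The bound $\|A\|_\infty\lesssim1/\lambda$ is immediate. In Case (O), $|\varphi_K|\ge1/2$ near zero, so $\|a\|_2^2\sim T^{2\alpha+1}\sim v^2$. Also $|A'(t)|\lesssim\lambda^{-1}\{h+(1+|t|)^{-\kappa}\}$ on $[-T,T]$. Hence
\[
\int_{|u|>\delta}a^2(u)du\le\frac{\|A'\|_2^2}{2\pi\delta^2}=o(v^2).
\]
In Case (R), $\lambda=\rho$ for large $n$. The function $A-\rho^{-1}\varphi_K(h\cdot)$ is $O(1/\rho)$ and vanishes outside a set of measure $o(T)$. So $\|a-K_h/\rho\|_2=o(v)$, while $\int_{-\delta}^\delta(K_h/\rho)^2\sim v^2$. In both cases (a) follows.

\textbf{Step 2} (Conditions (b) and (c)). By Lemma \ref{lem: ecf}, $\|\hat\varphi-\varphi\|_{[-T,T]}=O_\Pr(e_n\lambda)=o_\Pr(\lambda)$. So, with probability tending to one, (\ref{eq: lip}) applies at every $|t|\le T$. This gives (b). Since $\Ep[|\hat\varphi(t)-\varphi(t)|]\le m^{-1/2}$, it also gives
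\[
\|\Fi[(\hat A-A)\varphi\varphi_f]\|_\infty\lesssim\int q\,|\hat\varphi-\varphi|=O_\Pr(\|q\|_1/\sqrt m).
\]
By this bound or by Lemma \ref{lem: martingale}, $\mB(\hat A)\le\mB(A)+O_\Pr(\omega_n/\sqrt m)$. Lemma \ref{lem: smooth}(i) gives $\mB(A)\lesssim h^\beta+b_n$. Condition (c) now follows from Assumption \ref{as: tuning}(iii).
\end{proof}

\subsection{Proof of Corollary \ref{cor: small}}

Take any sequence of models in $\mP(\alpha,\beta)$. We have $\alpha>1/2$ and $\sigma^2\sim1/(nh^{2\alpha+1})$, so the conditions in (i) imply (\ref{eq: rates}). Summing (\ref{eq: L2}) over dyadic blocks gives
\[
\|q\|_2^2\lesssim1+\sum_{j\ge0:\,2^j\le T}2^{2j(\alpha-\beta)}\lesssim LT^{2(\alpha-\beta)_+}.
\]
With $\omega_n=\sqrt L\|q\|_2$, it follows that $\omega_n^2/m\lesssim h^{2\beta}L^2/(mh^{2(\alpha\vee\beta)})=o(h^{2\beta})$. Since $h^{2\beta}=o(\sigma^2/L)$, Assumption \ref{as: tuning} holds. For the stated bandwidth, $\sigma\sim h^\beta\log n$ and $L^5h^{-2(\alpha\vee\beta)}\sim n^\theta(\log n)^{5+2\theta}$, where $\theta<1$. This proves (i).

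In (ii), $m\ge(n')^\theta(\log m)^7$ and $\log n'\lesssim\log(n\wedge m)$. So the conditions in (i) hold with $n'$ in place of $n$. If $n'=n$, the bound on the width is immediate. If $n'<n$, then $\log m\sim\log n'$ and
\[
(n')^{-\beta/(2\alpha+2\beta+1)}\lesssim m^{-\beta/(2(\alpha\vee\beta))}(\log m)^{7/2},
\]
which gives the same bound. \qed

\subsection{Proof of Theorem \ref{thm: data}}

Since $\varphi(t)\to0$ as $t\to\infty$, Assumption \ref{as: error} implies
\begin{equation}
|\varphi(u)|\le C_0(t/u)^{\kappa_0}|\varphi(t)|,\qquad u\ge t\ge1. \label{eq: mono}
\end{equation}
We begin with a bound on the bias of the ridge.

\begin{lemma}\label{lem: ridge}
Let $h\le1/e$, $\rho>0$ and $1\le S\le1/h$, and suppose that $|\varphi|\ge\rho$ on $[0,S]$. Then
\[
\mB(\varphi_K(h\cdot)F_\rho(\varphi))\le CS^{-\beta}\log(1/h),
\]
where $C$ does not depend on $h$, $\rho$ or $S$.
\end{lemma}

\begin{proof}
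The function $G(z)=zF(z)-1$ is bounded and Lipschitz, and it vanishes for $|z|\ge1$. Put $D=\varphi_K(h\cdot)G(\varphi/\rho)$ and $d=\Fi[D]$. For $f\in\{f_X,\mu\}$, the function to be bounded is $(f*K_h-f)+d*f$. The first term is $O(S^{-\beta})$.

Let $S'$ be the first point of $[S,\infty)$ at which $|\varphi|=\rho$. Then $G(\varphi/\rho)$ vanishes on $[0,S']$, and its variation on $[S',\infty)$ is $\lesssim\rho^{-1}\int_{S'}^\infty|\varphi'|\le C_0$. So $D$ has total variation $O(1)$ on $\R$. Integration by parts gives $|d(u)|\lesssim\min\{1/h,1/|u|\}$.

Since $D$ vanishes on $[-S,S]$, we have $d*f=d*r$ with $r=f-f*K_{1/S}$. By Lemma \ref{lem: smooth}(i),
\[
\|d*r\|_\infty\le\|r\|_\infty\int_{|u|\le S^\beta}|d(u)|du+\|r\|_1\sup_{|u|>S^\beta}|d(u)|\lesssim S^{-\beta}\log(1/h).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: data}]
Put $\rho=\varrho_n(S_n)$ and $T=1/h=S_n\ell(S_n)$. We apply Proposition \ref{prop: core} with $\lambda=\rho$ and
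\[
A=\varphi_K(h\cdot)F_\rho(\varphi),\qquad\hat A=\varphi_K(\hat h\cdot)F_{\hat\rho}(\hat\varphi).
\]

\textbf{Step 1} (Population tuning). Since $\varphi$ has no zeros, $S_n\to\infty$. By continuity, $\rho=\min_{[0,S_n]}|\varphi|$ for large $n$, and this tends to zero. We have $L\sim\log S_n$ and $\sigma\sim S_n^{-\beta}L^{5/2}$. Also $N/m\lesssim1$ and $m\rho^2\gtrsim S_n^{2\beta+1}L^{-4}$. This gives the last two conditions in (\ref{eq: rates}). For the first,
\[
n=S_n^{2\beta+1}\ell(S_n)^{-4}\rho^{-2}\ge S_n^{2\beta+1}\ell(S_n)^{-4}|\varphi(S_n)|^{-2}.
\]
If $\beta\ge1/2$, use $|\varphi(S_n)|\lesssim S_n^{-\kappa_0}$ from (\ref{eq: mono}). Otherwise use $|\varphi(S_n)|\lesssim S_n^{-1/2}$. In either case $n/T^{2+c_0}\to\infty$ for some $c_0>0$.

For large $n$ the minimum defining $\rho$ is attained in $[1,S_n]$. So (\ref{eq: mono}) gives
\begin{equation}
|\varphi(u)|\le C_0(S_n/u)^{\kappa_0}\rho\quad(u\ge S_n),\qquad|\varphi(t)|\ge C_0^{-1}(S_n/t)^{\kappa_0}\rho\quad(1\le t\le S_n). \label{eq: cross}
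\end{equation}
Thus $\{|\varphi|>\rho/2\}$ has measure $O(S_n)=o(T)$. Case (R) holds, and condition (a) follows as in the proof of Theorem \ref{thm: validity}. Moreover, there is a constant $c_1\in(0,1)$ such that $|\varphi|\ge2\rho$ on $[0,c_1S_n]$ for large $n$.

\textbf{Step 2} (Stability of the rule). By Lemma \ref{lem: ecf}, $\Delta:=\rho^{-1}\|\hat\varphi-\varphi\|_{[-2T,2T]}=O_\Pr(e_n)$. Work on the event $\Delta\le1/8$, and recall that $S^{-1/4}\varrho_n(S)$ is increasing. At $S=(1+\Delta)^4S_n$,
\[
\min_{[0,S]}|\hat\varphi|\le(1+\Delta)\rho\le\varrho_n(S).
\]
For $1\le S<(1-\Delta)^4S_n$,
\[
\min_{[0,S]}|\hat\varphi|\ge(1-\Delta)\rho>\varrho_n(S).
\]
Hence $\hat S/S_n$, $\hat\rho/\rho$ and $\hat h/h$ are all $1+O_\Pr(e_n)$. We may assume that the last two ratios lie in $[1/2,2]$, so that $\hat A$ vanishes outside $[-2T,2T]$.

The functions $F_{\hat\rho}$ and $F_\rho$ agree for $|z|\ge2\rho$. For $|z|<2\rho$ they differ by $\lesssim|\hat\rho/\rho-1|/\rho$, because $F$ is bounded and Lipschitz. Since $\varphi_K$ is also Lipschitz, this and (\ref{eq: lip}) give condition (b).

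\textbf{Step 3} (Bias). Let $A^\circ=\varphi_K(\hat h\cdot)F_{\hat\rho}(\varphi)$. Lemma \ref{lem: ridge} with $S=c_1S_n$ gives
\[
\mB(A)+\mB(A^\circ)\lesssim S_n^{-\beta}L=o(\sigma/\sqrt L).
\]
By (\ref{eq: lip}) and Lemma \ref{lem: smooth}(ii),
\[
|\mB(\hat A)-\mB(A^\circ)|\lesssim\frac1\rho\int_{-2T}^{2T}p\,|\hat\varphi-\varphi|=O_\Pr\Big(\frac{T^{1/2-\beta_1}}{\rho\sqrt m}\Big)=O_\Pr(\sigma h^{\beta_1}).
\]
So (c) holds. Proposition \ref{prop: core} gives (\ref{eq: exact}) and the width $O_\Pr(\sigma\sqrt L)=O_\Pr(S_n^{-\beta}L^3)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm: lower}}

By translating $X$, we may assume that $0\in I$. In this subsection $T\ge1$ is a free parameter and $c>0$ is a small constant.

\textbf{Step 1} (Reduction to two models). Suppose that two models in the class have regression functions $g_0$ and $g_1$, and that their data distributions are within total variation distance $1/2-\tau$. Under the first model, $\mC_n(0)$ contains both $g_0(0)$ and $g_1(0)$ with probability at least $1/2-\tau-o(1)$. It is therefore enough to find such pairs with $|g_0(0)-g_1(0)|$ of the claimed order. If only one of the two samples changes in distribution, the distance is small enough once the size of that sample times the $\chi^2$ divergence per observation is small.

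Let $f_*$ be the standard Cauchy density. We use models in which $Y\in\{-1,1\}$, the pair $(X,Y)$ has density $\{f_X(x)+y\mu(x)\}/2$, and $U$ is independent of $(X,Y)$. We require $f_*/2\le f_X\le2f_*$ and $|\mu|\le f_*/4$. Then $|g|\le1/2$, so $\{Y-g(x)\}^2\ge1/4$. For the error densities used below, $f_W(w)\gtrsim(1+w^2)^{-1}$. So Assumption \ref{as: model}(i) and (iii) hold.

For part (i), let $f_0$ be the density with characteristic function
\[
\varphi_0(t)=\tfrac12(1+t^2)^{-\alpha/2}+\tfrac12(1+|t|)e^{-|t|}.
\]
It is the average of a symmetrized gamma density and $2/\{\pi(1+u^2)^2\}$, and it is bounded because $\alpha>1$. Thus $f_0(u)\sim(1+u^4)^{-1}$. Also $\varphi_0(t)\sim(1+|t|)^{-\alpha}$, and $|\varphi_0^{(j)}(t)|\lesssim(1+|t|)^{-\alpha-j}$ for $j=1,2$.

\textbf{Step 2} (The primary sample). This is the usual construction \citep[cf.][]{FT93}. Let $\vartheta$ be a real Schwartz function with $\vartheta(0)=1$ and with $\varphi_\vartheta$ supported in $\{2\le|t|\le4\}$. Take $f_X=f_*$, keep $f_U$ fixed, and compare $\mu=0$ with $\mu=cT^{-\beta}\vartheta(T\cdot)$. Both models satisfy the H\"older condition and (\ref{eq: L2}), and their regression functions differ by $\pi cT^{-\beta}$ at zero. The divergence for one primary observation is
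\[
\int\frac{(\mu*f_U)^2}{f_W}\lesssim\|\varphi_\mu\varphi\|_2^2+\|(\varphi_\mu\varphi)'\|_2^2\lesssim c^2T^{-2\beta-1}\sup_{[2T,4T]}(|\varphi|^2+|\varphi'|^2).
\]
Taking $f_U=f_0$ and $T=n^{1/(2\alpha+2\beta+1)}$ gives the first term of $r_{n,m}$. For part (ii), take $T=S_n$. By (\ref{eq: cross}), which uses only Assumption \ref{as: error}, the supremum is $\lesssim\varrho_n^2(S_n)$. So $n$ times the divergence is $\lesssim\ell(S_n)^{-4}\to0$. This proves (ii).

\textbf{Step 3} (The auxiliary sample). In the spirit of \citet{Ne97}, we move a convolution factor between the signal and the error. To make its effect visible at a single point, we take the factor to be a chirp. Let $\psi\ne0$ be real, smooth and supported in $[1,2]$, and put
\[
\psi_T(u)=T^{-1}\frac{d}{du}\{\psi(u)\sin(Tu^2)\}.
\]
Then $\int\psi_T=0$ and $\|\psi_T^{(j)}\|_\infty\lesssim T^j$ for each $j\ge0$. Also $\|\psi_T\|_2^2\to2\int u^2\psi^2(u)du$, so $\|\psi_T\|_2\gtrsim1$ for all $T$ at least as large as some $T_0$.

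For $j\le2$, $\varphi_{\psi_T}^{(j)}(t)$ is a sum of integrals $\int e^{i(tu\pm Tu^2)}\gamma(u)du$, with $\gamma$ supported in $[1,2]$ and smooth uniformly in $T$. The phase has second derivative $\pm2T$. Its first derivative has modulus at least $T$ if $|t|\le T$, and at least $|t|/2$ if $|t|\ge8T$. Van der Corput's lemma and repeated integration by parts \citep[Section VIII.1]{St93} give
\begin{equation}
|\varphi_{\psi_T}^{(j)}(t)|\lesssim(1+|t|)^{-1/2}\quad(t\in\R),\qquad|\varphi_{\psi_T}^{(j)}(t)|\lesssim T^{-\alpha-1}\quad(|t|\le T). \label{eq: chirp}
\end{equation}
Plancherel's theorem gives $\|\varphi_{\psi_T}^{(j)}\|_2\lesssim1$.

For $0<\nu\le c$, let $Q$ be the sum of a unit mass at zero and the signed measure $\nu\psi_T(u)du$. It has total mass one. Put $\mu_T(x)=cT^{-\beta}\psi_T(-x)$, and consider the two models
\[
(f_X,\mu,f_U)=(f_**Q,\ \mu_T*Q,\ f_0)\qquad\text{and}\qquad(f_X,\mu,f_U)=(f_*,\ \mu_T,\ f_0*Q).
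\]
Since $\psi_T$ is bounded and supported in $[1,2]$, we have $|f_**\psi_T|\lesssim f_*$ and $|f_0*\psi_T|\lesssim f_0$. For small $c$, both are therefore models of the type in Step 1, with $f_0/2\le f_0*Q\le2f_0$.

We check that both belong to $\mP(\alpha,\beta)$. The function $\mu_T$ is supported in $[-2,-1]$ and has H\"older constant $O(c)$. By the proof of Lemma \ref{lem: smooth}(ii), it obeys the bound in (\ref{eq: L2}). Convolution with $Q$ preserves both properties up to a constant factor. The second error density has characteristic function $\varphi_0(1+\nu\varphi_{\psi_T})$, which satisfies (\ref{eq: OS}) by (\ref{eq: chirp}) and $\kappa\le1/2$.

The distribution of $(Y,W)$ is the same in the two models. In the second, $g(0)=0$. In the first,
\[
g(0)=\frac{c\nu T^{-\beta}\|\psi_T\|_2^2}{(f_**Q)(0)}\gtrsim c\nu T^{-\beta}\qquad(T\ge T_0).
\]
The divergence for one auxiliary observation is
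\[
\nu^2\int\frac{(f_0*\psi_T)^2}{f_0}\lesssim\nu^2\big\{\|\varphi_0\varphi_{\psi_T}\|_2^2+\|(\varphi_0\varphi_{\psi_T})''\|_2^2\big\}\lesssim\nu^2T^{-2\alpha}.
\]
In the last step we used (\ref{eq: chirp}) on $|t|\le T$, and the decay of $\varphi_0^{(j)}$ together with $\|\varphi_{\psi_T}^{(j)}\|_2\lesssim1$ on $|t|>T$.

If $\beta<\alpha$, take $\nu=c$ and $T=m^{1/(2\alpha)}$. If $\beta\ge\alpha$, take $\nu=cm^{-1/2}$ and $T=T_0$. In both cases $m$ times the divergence is $O(c^2)$, and the separation has order $m^{-\beta/(2(\alpha\vee\beta))}$. For each $n$, use whichever of the pairs from Steps 2 and 3 has the larger separation. This proves (i). \qed

\end{document}
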